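\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\Fm}{\mathbf{F}}
\newcommand{\pmiss}{p_{\text{miss}}}
\newcommand{\lopt}{l_{\text{opt}}}

\begin{document}
\title{The Minimum Misalignment Probability of Adaptive Beam Training for MmWave Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In millimeter wave communications, adaptive beam training spends more training symbols on the directions that look promising. Existing analyses bound the performance of particular algorithms, and leave open how small the misalignment probability can be made with a given budget. In this paper, we determine this minimum for a single-path channel in the limit of large arrays and low per-antenna SNR. The result gives the probability itself at every training energy. It holds for every distribution of the path amplitude, every density of the angle of arrival and every fixed number of RF chains. The minimum is the value of a sequential testing problem for one direction, and no adaptive choice of beamforming vectors does better. It is attained for all budgets at once by an algorithm that compares the energies of constant-modulus beams with precomputed thresholds, so we also obtain the minimum mean training time. For a uniform spatial frequency and training energy $E$, the minimum is asymptotic to $\kappa E^{-1/4}e^{-E+\sqrt{\pi E}}$ with $\kappa\approx0.184$ without fading, and is of order $1/E$ under Rayleigh fading. In the same limit, exhaustive search, two-stage search and successive rejects fail with probability tending to one.
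\end{abstract}

\begin{IEEEkeywords}
Millimeter wave communication, beam training, misalignment probability, sequential testing
\end{IEEEkeywords}

\section{Introduction}
Millimeter wave (mmWave) links rely on large antenna arrays to compensate for pathloss. The array gain becomes available only after a narrow beam has been aligned with the channel. Until then, the receiver works at a low per-antenna signal-to-noise ratio (SNR) and observes the array through a few RF chains. It must find the best beam from a limited number of training symbols, and the usual measure of its accuracy is the misalignment probability.

Several training methods have been analyzed. Liu \emph{et al.} \cite{liu} compared the exponential decay rates of exhaustive and hierarchical search. Tang \emph{et al.} \cite{tang}, whose paper is our starting point, observed that equal allocation wastes symbols on weak beams. They adapted the successive rejects algorithm \cite{audibert} and bounded its decay rate. Li \emph{et al.} \cite{li} optimized a two-stage search, whose guaranteed rate approaches twice that of exhaustive search for large ideal codebooks. Chiu \emph{et al.} \cite{chiu} bounded the mean training time of a posterior matching algorithm. In adaptive compressed sensing, the energy needed to locate one nonzero entry is known to be proportional to the dimension, with unmatched constants \cite{acd,cbs,malloy}. These results do not give the smallest misalignment probability that a given budget allows. A decay rate is also a poor guide to it, because it neglects factors that grow with the array.

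In this paper, we find that smallest probability for large arrays. Let $E$ be the product of the number of training symbols, the number of RF chains and the per-antenna SNR. Consider a sequential test that watches one direction and may at any time reject it as empty. Among the tests that spend mean energy at most $E$ on an empty direction, let $\Phi(E)$ be the least probability of ever rejecting an occupied one. We prove that, for a uniform spatial frequency, the minimum misalignment probability over \emph{all} adaptive algorithms converges to $\Phi(E)$, and we give the corresponding formula for every other density. The lower bound allows arbitrary beamforming vectors and joint processing of all observations. The matching algorithm needs only constant-modulus beams and the energy statistic of \cite{liu,tang}, and it does not need to know the budget.

Several ingredients are classical. Sequential scanning of one cell at a time for a known signal goes back to Posner \cite{posner} and Zigangirov \cite{zig}. The allocation of search effort by a Lagrange multiplier, and plans that are optimal for all budgets, come from search theory \cite{koopman,stone}, where the detection probability is a given function of the effort. Here that function has to be derived, and a single measurement may mix all directions. Mixture likelihood ratios in open-ended tests are due to Robbins and Siegmund \cite{rs}. Averaging the sensing energy over directions under pure noise appears in \cite{acd,cbs}. Our final refinement step is an array version of an idea of Indyk, Price and Woodruff \cite{ipw}.

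\section{System Description and Problem Formulation}
We use the uplink model of \cite{tang}, and allow a random channel and several RF chains. A single-antenna user transmits to a base station (BS) that has a half-wavelength uniform linear array with $L$ antennas and a fixed number $r\ge1$ of RF chains. The channel has one path and is constant during training:
\begin{equation}
\mathbf{h}=\alpha\,\av(u),\qquad \av(u)=\big[1,e^{j2\pi u},\dots,e^{j2\pi(L-1)u}\big]^T .
\end{equation}
For angle of arrival $\phi$, the spatial frequency is $u=\frac12\sin\phi$. We regard it as a point of the circle $\mathbb{R}/\mathbb{Z}$, with an arbitrary probability density $\rho$. The gain $\alpha$ is independent of $u$. Its law $\mu$ is invariant under phase rotation and has no mass at $0$, and is otherwise arbitrary. Both $\rho$ and $\mu$ are fixed and known.

The $k$-th training symbol gives the observation
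\begin{equation}
\label{model}
\mathbf{y}_k=\sqrt{\gamma}\,\alpha\,\Fm_k\av(u)+\mathbf{z}_k ,
\end{equation}
where $\gamma$ is the known nominal per-antenna SNR and the $\mathbf{z}_k\sim\CN(\mathbf{0},\mathbf{I})$ are independent. The combiner $\Fm_k$ has at most $r$ rows, which are orthonormal. Any analog combiner reduces to this form after noise whitening. Since $\int\av(u)\av(u)^\dag du=\mathbf{I}$, we have
\begin{equation}
\label{parseval}
\int\Vert\Fm_k\av(u)\Vert^2du\le r .
\end{equation}
An algorithm chooses $\Fm_k$ as any function of the earlier observations and of private randomness. We call it \emph{constant-modulus} if the rows of each $\Fm_k$ have disjoint supports and the nonzero entries of each row have equal modulus. For $r=1$, this is the hardware constraint of \cite{tang}.

The data beam is selected from the codebook $\fv_l=L^{-1/2}\av(u_l)^\dag$, where $u_l=-\frac12+\frac{l-1}{L}$ and $l=1,\dots,L$. The index $\lopt(u)$ that maximizes $|\fv_l\mathbf{h}|$ is that of the point $u_l$ nearest to $u$. Thus each beam is optimal on an arc of length $1/L$. If the algorithm outputs $\hat l$, its misalignment probability is $\pmiss=\Pr\{\hat l\ne\lopt(u)\}$. Let $\pmiss^*(L,N,\gamma)$ be the infimum of $\pmiss$ over all algorithms that use $N$ symbols. We call $rN\gamma$ the \emph{training energy}. We also consider algorithms that decide for themselves when to stop, whose training energy is a random variable $\mathcal{E}$.

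We study large arrays at low per-antenna SNR:
\begin{equation}
\label{regime}
L\to\infty,\qquad \gamma\ln\ln L\to0 .
\end{equation}
At a fixed training energy, the second condition says only that $N/\ln\ln L\to\infty$, so $N$ may be much smaller or much larger than $L$. A condition of this kind is to be expected, since a closely related sparse recovery problem needs $\Omega(\ln\ln L)$ measurements \cite{pw}.

\section{An Optimal Beam Training Algorithm and Performance Analysis}
In this section, we first define a testing problem for one direction and state the main theorem. We then prove a lower bound for all algorithms. Its proof suggests an algorithm, which we build from three lemmas and show to be optimal. Finally, we compare it with earlier methods.

Let $B_t$ be a complex Brownian motion with $\EE|B_t|^2=t$. Under $\PP_0$ (the direction is empty) we observe $X_t=B_t$. Under $\PP_1$ (it is occupied) we observe $X_t=\alpha t+B_t$, where $\alpha\sim\mu$ is independent of $B$. The clock $t$ measures the energy spent on the direction. Let $\mathcal{F}_t$ be generated by $X$ up to time $t$ and by independent auxiliary randomness. The likelihood ratio on $\mathcal{F}_t$ is $\Lambda_t=\Lambda(t,X_t)$, where
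\begin{equation}
\Lambda(t,x)=\int\exp\big(2\,\mathrm{Re}(\bar\alpha x)-|\alpha|^2t\big)\,\mu(d\alpha).
\end{equation}
Since $\Lambda_T$ is integrable under $\PP_0$, for each fixed $T$ we have
\begin{equation}
\label{ac}
\sup\{\PP_1(A):A\in\mathcal{F}_T,\ \PP_0(A)\le\delta\}\to0\quad\text{as }\delta\to0 .
\end{equation}

A \emph{test} is a stopping time $\tau$ with $\EE_0\tau<\infty$, at which the direction is rejected. Its cost and its miss probability are
\begin{equation}
\label{cq}
c(\tau)=\EE_0\tau,\qquad q(\tau)=\PP_1\{\tau<\infty\}=\EE_0\Lambda_\tau ,
\end{equation}
where the last equality is Wald's likelihood ratio identity. For $E,w,\lambda\ge0$, define
\begin{align}
\Phi(E)&=\inf\{q(\tau):c(\tau)\le E\}, &
v(w,\lambda)&=\inf_\tau\,[\,w\,q(\tau)+\lambda\,c(\tau)\,],\\
G(\lambda)&=\int v(\rho(u),\lambda)\,du, &
\Psi(E)&=\sup_{\lambda\ge0}\,[\,G(\lambda)-\lambda E\,].
\label{psi}
\end{align}
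Here $\lambda$ is a price of energy that is common to all directions, and a miss in direction $u$ is weighted by $\rho(u)$.

\begin{theorem}
\label{main}
In the limit (\ref{regime}), the following statements hold.
\begin{enumerate}
\item[(a)] If $rN\gamma\to E\in(0,\infty)$, then
\begin{equation}
\pmiss^*(L,N,\gamma)\to\Psi(E),
\end{equation}
and constant-modulus algorithms attain this limit. If $u$ is uniform, then $\Psi(E)=\Phi(E)$.
\item[(b)] There are constant-modulus algorithms, which are not given a budget, such that $\pmiss\to0$ and
\begin{equation}
\Pr\{\mathcal{E}>E\}\to\Psi(E)\ \text{ for every }E>0,\qquad \EE\,\mathcal{E}\to\int_0^\infty\Psi(E)\,dE .
\end{equation}
\item[(c)] Every sequence of algorithms with $\pmiss\to0$ satisfies $\liminf\Pr\{\mathcal{E}>E\}\ge\Psi(E)$ for every $E>0$, and $\liminf\EE\,\mathcal{E}\ge\int_0^\infty\Psi(E)\,dE$.
\end{enumerate}
\end{theorem}

We begin with the elementary properties of these functions.

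\begin{lemma}
\label{basic}
The function $\Phi$ is convex and nonincreasing, with $\Phi(0+)=1$ and $\Phi(\infty)=0$. The function $G$ is continuous and nondecreasing on $(0,\infty)$, with $G(0+)=0$ and $G(\infty)=1$. On $(0,\infty)$, the function $\Psi$ is continuous and nonincreasing and satisfies $0\le\Psi\le\Phi$, with $\Psi=\Phi$ if $\rho\equiv1$.
\end{lemma}
\begin{proof}
Randomizing between tests shows that $\Phi$ is convex. Since $\PP_0\{\tau>1\}\le c(\tau)$, (\ref{ac}) gives $\Phi(0+)=1$. Let $\sigma=\inf\{t\ge t_0:|X_t|\le\delta t\}$. Its cost is finite, because $\PP_0\{\sigma>t\}\le e^{-\delta^2t}$ for $t\ge t_0$. Under $\PP_1$ we have $X_t/t\to\alpha$, so $\limsup_{t_0\to\infty}q(\sigma)\le\mu\{|\alpha|\le\delta\}$. Letting $\delta\to0$ gives $\Phi(\infty)=0$.

The function $G$ is concave and nondecreasing. For every $E>0$,
\[
\min\{w\Phi(E),\lambda E\}\le v(w,\lambda)\le\min\{w,\ w\Phi(E)+\lambda E\}.
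\]
Hence $v(w,\lambda)\uparrow w$ as $\lambda\to\infty$, and $G(\infty)=1$. Also $G(\lambda)\le\Phi(E)+\lambda E$, which gives $G(0+)=0$ and $\Psi\le\Phi$. By (\ref{psi}), $\Psi$ is nonnegative, nonincreasing and convex, and so it is continuous on $(0,\infty)$. If $\rho\equiv1$ and $-\lambda$ is a subgradient of $\Phi$ at $E$, then $G(\lambda)=\Phi(E)+\lambda E$, and so $\Psi(E)=\Phi(E)$.
\end{proof}

The lower bound holds for every finite array. Its proof turns a training algorithm into a test for each direction.

\begin{proposition}
\label{converse}
For all $L$, $N$, $\gamma$ and every $C>0$,
\begin{equation}
\pmiss^*(L,N,\gamma)\ge\Psi\Big(rN\gamma+\frac CL\Big)-\Phi(C).
\end{equation}
\end{proposition}
\begin{proof}
Fix an algorithm and a direction $u$. We simulate the algorithm from the process $X$. Put $t_0=0$. When the algorithm asks for $\Fm_k$, let $\xv_k=\sqrt\gamma\,\Fm_k\av(u)$ and $t_k=t_{k-1}+\Vert\xv_k\Vert^2$, and return
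\begin{equation}
\label{sim}
\mathbf{y}_k=\frac{\xv_k}{\Vert\xv_k\Vert^2}\,(X_{t_k}-X_{t_{k-1}})+\Big(\mathbf{I}-\frac{\xv_k\xv_k^\dag}{\Vert\xv_k\Vert^2}\Big)\mathbf{z}'_k .
\end{equation}
Here the $\mathbf{z}'_k\sim\CN(\mathbf{0},\mathbf{I})$ are independent auxiliary variables, and $\mathbf{y}_k=\mathbf{z}'_k$ if $\xv_k=\mathbf{0}$. Each $t_k$ is determined at time $t_{k-1}$, so it is a stopping time. Given $\alpha$ and the past of the algorithm, the increment in (\ref{sim}) is $\CN(\alpha\Vert\xv_k\Vert^2,\Vert\xv_k\Vert^2)$ under $\PP_1$. Hence $\mathbf{y}_k\sim\CN(\alpha\xv_k,\mathbf{I})$, exactly as in (\ref{model}) with direction $u$.

Under $\PP_0$, the $\mathbf{y}_k$ are pure noise, so the joint law of the combiners and of $\hat l$ does not depend on $u$. By (\ref{parseval}),
\begin{equation}
\label{avg}
\int\EE_0\,t_N\,du\le rN\gamma,\qquad \int\PP_0\{\hat l=\lopt(u)\}\,du=\frac1L .
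\end{equation}

Take any test $\sigma$ with $c(\sigma)\le C$, and define a test $\tau_u$ as follows. If $\hat l\ne\lopt(u)$, reject at time $t_N$. Otherwise, apply $\sigma$ with fresh auxiliary randomness to the process $X_{t_N+t}-X_{t_N}$, which has the same law as $X$ under either hypothesis. Writing $\pmiss(u)$ for the misalignment probability given $u$, we have
\[
q(\tau_u)\le\pmiss(u)+q(\sigma),\qquad c(\tau_u)\le\EE_0\,t_N+C\,\PP_0\{\hat l=\lopt(u)\}.
\]
Now integrate $v(\rho(u),\lambda)\le\rho(u)q(\tau_u)+\lambda c(\tau_u)$ over $u$ and use (\ref{avg}). This gives
\[
G(\lambda)\le\pmiss+q(\sigma)+\lambda\,(rN\gamma+C/L).
\]
Optimizing over $\lambda$ and $\sigma$ completes the proof.
\end{proof}

The proof shows what an optimal algorithm should do: it should run a nearly optimal test on every direction. The cost of a test is only an expectation, but over many narrow sectors the law of large numbers turns it into a fixed budget. The next lemma shows that the tests can be taken to be threshold rules, and that these rules are nested as the price of energy falls.

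\begin{lemma}
\label{threshold}
Let $w\ge0$ and $\lambda,\Delta>0$. There are thresholds $b(t)\in\{-\infty\}\cup[0,\infty]$, $t=0,\Delta,2\Delta,\dots$, such that the first grid time $\tau$ with $|X_\tau|\le b(\tau)$ is a test and
\begin{equation}
\label{near}
w\,q(\tau)+\lambda\,c(\tau)\le v(w,\lambda)+\lambda\Delta .
\end{equation}
For fixed $w$ and $\Delta$, each $b(t)$ is nondecreasing in $\lambda$.
\end{lemma}
\begin{proof}
Let $Z\sim\CN(0,\Delta)$. For grid times $t$ and $x\in\mathbb{C}$ (only $x=0$ when $t=0$), define
\begin{equation}
\label{dp}
D_0=w\Lambda,\qquad D_{n+1}(t,x)=\max\{0,\ \EE D_n(t+\Delta,x+Z)-\lambda\Delta\}.
\end{equation}
We have $\Lambda(t,x)\le e^{|x|^2/t}$ for $t>0$, and $\EE\Lambda(t+\Delta,x+Z)=\Lambda(t,x)$. Thus $D_1\le D_0$, and $D_n$ decreases to a finite limit $D$, which is a fixed point of (\ref{dp}) by dominated convergence. By induction, $D_n$ is convex and rotation invariant in $x$ and nonincreasing in $\lambda$, and so is $D$. Therefore $\{x:D(t,x)=0\}$ has the form $\{|x|\le b(t)\}$, with $b(t)$ nondecreasing in $\lambda$.

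Put $V_n=w\Lambda-D_n\ge0$ and $V=w\Lambda-D$. Then $V_0=0$ and
\[
V_{n+1}(t,x)=\min\{w\Lambda(t,x),\ \lambda\Delta+\EE V_n(t+\Delta,x+Z)\}.
\]
Under $\PP_0$, the process $V(t,X_t)+\lambda t$ on the grid, stopped at $\tau$, is a nonnegative martingale, and $V=w\Lambda$ at time $\tau$. Fatou's lemma gives $c(\tau)<\infty$ and $wq(\tau)+\lambda c(\tau)\le V(0,0)$.

Let $\sigma$ be any test, and let $\sigma'$ be $\sigma$ rounded up to the grid. Then $q(\sigma')=q(\sigma)$ and $c(\sigma')\le c(\sigma)+\Delta$. The sequence $V_{n-k}(k\Delta,X_{k\Delta})+\lambda k\Delta$, $0\le k\le n$, is a $\PP_0$-submartingale. Stopping it at $\min\{\sigma',n\Delta\}$ gives $V_n(0,0)\le\EE_0[w\Lambda_{\sigma'}+\lambda\sigma']$. Letting $n\to\infty$ and minimizing over $\sigma$ proves (\ref{near}).
\end{proof}

The codebook beams are not suitable for these tests, because their gain varies across the arc that they cover. We use instead the quadratic phase (chirp) weights that are commonly used to broaden a beam.

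\begin{lemma}
\label{chirp}
Fix $M\ge2$ and a sector $S=(u_0,u_0+1/M)$. Let $\fv$ be supported on $n$ consecutive antennas, with weights $n^{-1/2}\exp\big(-j2\pi(mu_0+\frac{m^2}{2nM})\big)$, $m=0,\dots,n-1$. As $n\to\infty$, the function $|\fv\av(u)|$ converges in measure to $\sqrt M\,\mathbf{1}_S(u)$.
\end{lemma}
\begin{proof}
We use van der Corput's lemma \cite[Lemma 4.8]{titch}: if $g$ is real, $g'$ is monotone and $|g'|\le\frac12$ on $[0,n]$, then $\sum_{m=0}^{n-1}e^{j2\pi g(m)}=\int_0^ne^{j2\pi g(x)}dx+O(1)$. For $u\in S$, it applies to $g(x)=x(u-u_0)-x^2/(2nM)$. Put $\theta=M(u-u_0)\in(0,1)$ and complete the square. This gives
\[
|\fv\av(u)|=\sqrt M\,\Big|\int_{-\theta\sqrt{n/M}}^{(1-\theta)\sqrt{n/M}}e^{-j\pi y^2}dy\Big|+O(n^{-1/2})\to\sqrt M .
\]
By Fatou's lemma, $\liminf\int_S|\fv\av(u)|^2du\ge1$. The integral over the whole circle equals $1$, so the integral outside $S$ tends to $0$.
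\end{proof}

Once a narrow sector is known, the array gain makes the rest of the search almost free.

\begin{lemma}
\label{refine}
Let $\epsilon>0$ and let $M$ be sufficiently large. There is a constant-modulus procedure, whose input is a sector of length $1/M$, with the following properties in the limit (\ref{regime}). It uses energy at most $\epsilon+o(1)$. However the input is chosen from earlier observations, the probability that it contains $u$ while the output differs from $\lopt(u)$ is at most $\epsilon+o(1)$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ with $\mu\{|\alpha|<\delta\}\le\epsilon/2$, and suppose that $|\alpha|\ge\delta$. Assume that $u$ lies in a known arc with midpoint $u_0$ and length at most $1/(2n)$, where $16<n\le L/2$. Apply the weights $n^{-1/2}e^{-j2\pi mu_0}$ first to the antennas $0\le m<n$ and then to the antennas $n\le m<2n$. In each case, average $\lceil n^{-1/4}/\gamma\rceil$ observations.

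Since $|n(u-u_0)|\le\frac14$ and $\sin(\pi/4)/(\pi/4)>0.9$, both means have modulus at least $0.9\,\delta\sqrt{\gamma n}$. Their ratio is $e^{j2\pi n(u-u_0)}$, with argument in $[-\frac\pi2,\frac\pi2]$. Except with probability $2\exp(-0.8\,\delta^2n^{1/4})$, both averages have relative error at most $n^{-1/4}$. The argument of their ratio is then in error by at most $\pi n^{-1/4}<\frac\pi2$, which confines $u$ to an arc of length $n^{-5/4}$. We can therefore repeat the step with $n$ replaced by $\min\{\lfloor n^{5/4}/2\rfloor,\lfloor L/2\rfloor\}$.

Start with $n=\lfloor M/2\rfloor$ and finish after the step with $n=\lfloor L/2\rfloor$. For large $M$ there are $O(\ln\ln L)$ steps, and their total energy is $O(rM^{-1/4})+O(r\gamma\ln\ln L)$. The probability that some step fails is at most $\sum_{n\ge\lfloor M/2\rfloor}2\exp(-0.8\,\delta^2n^{1/4})\le\epsilon/2$. Output the beam nearest to the midpoint of the last arc. If no step fails, this beam is optimal unless $u$ is within $O(L^{-5/4})$ of one of the $L$ boundaries between beams. The set of such $u$ has measure $O(L^{-1/4})$, so its probability tends to $0$.
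\end{proof}

The details of the algorithm are given in Algorithm 1. Each RF chain scans its own share of the sectors several times. In the first pass, energy is expensive and a sector is dropped unless it quickly looks promising. In each later pass, the price is lower and the tests resume where they stopped. A sector that resists rejection for long enough is \emph{locked} and refined. The quantity $2|X|^2/t$ is the matched-filter energy of \cite{liu,tang}. Successive rejects ranks these energies at predetermined times, whereas Algorithm 1 compares each of them with a curve. The prices in the initialization exist by Lemma \ref{basic}.

\begin{algorithm}[ht]
\caption{Beam training by threshold rejection}
\textbf{Input:} An accuracy $\epsilon>0$ and a large integer $J$.\\
\textbf{Initialize:}
\begin{enumerate}
\item Divide the circle into $Q$ equal arcs, called zones. Let $\rho_z$ be the average of $\rho$ on zone $z$. Choose $Q$ so that the resulting step function $\bar\rho$ satisfies $\int|\rho-\bar\rho|\le\epsilon$.
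\item Choose prices $\lambda_1>\dots>\lambda_I>0$ with $G(\lambda_1)\ge1-\epsilon$, $G(\lambda_I)\le\epsilon$ and $G(\lambda_{i-1})-G(\lambda_i)\le\epsilon$ for $i\ge2$. Put $\Delta=\epsilon/\lambda_1$. Let $b_{z,i}$ be the thresholds of Lemma \ref{threshold} for $(\rho_z,\lambda_i,\Delta)$.
\item Divide each zone into $rJ$ equal sectors, and give $J$ of them to each RF chain. Give each chain its own block of $\lfloor L/r\rfloor$ consecutive antennas, on which it forms the beams of Lemma \ref{chirp}.
\item Put $M=rQJ$, $K=\lceil\Delta/(M\gamma)\rceil$ and $H=\epsilon QJ$. Each sector has its own clock $t=0$ and statistic $X=0$.
\end{enumerate}
\textbf{Scan:} All chains run the following loop at the same time.\\
\textbf{for} pass $i=1,\dots,I$, \textbf{for} cycle $k=1,\dots,J$, \textbf{for} zone $z=1,\dots,Q$ \textbf{do}\\
\hspace*{1em}Take the chain's $k$-th sector in zone $z$. While $|X|>b_{z,i}(t)$, repeat:
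\begin{enumerate}
\item Receive $K$ symbols with the sector's beam. Add $\sqrt{\Delta/K}$ times their sum to $X$, and add $\Delta$ to $t$.
\item If $t\ge H$, lock the sector and stop all chains (ties are broken arbitrarily).
\end{enumerate}
\textbf{end}\\
\textbf{Output:} Apply Lemma \ref{refine} to the locked sector. If no sector is locked, output any beam.
\end{algorithm}

\begin{proposition}
\label{achieve}
For every $\epsilon>0$ and every sufficiently large fixed $J$, Algorithm 1 satisfies, in the limit (\ref{regime}),
\begin{equation}
\limsup\pmiss\le6\epsilon,\qquad \limsup\Pr\{\mathcal{E}>E+6\epsilon\}\le\Psi(E)+5\epsilon\quad\text{for all }E>0 .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: reduction to ideal beams.} The scan uses at most $\lceil H/\Delta\rceil$ increments of $X$ in each of the $M$ sectors, and we may draw them all in advance. Given $(u,\alpha)$, they are independent complex Gaussians with variance $\Delta$. For a sector with beam $\fv$, their mean is $\sqrt{\Delta K\gamma}\,\alpha\fv\av(u)$, where $\sqrt{\Delta K\gamma}\to\Delta/\sqrt M$. By Lemma \ref{chirp}, up to errors that vanish in probability, this mean is $\Delta\alpha e^{j\arg\fv\av(u)}$ for the sector containing $u$ and $0$ for every other sector. The number of increments is fixed, so removing these errors changes their joint law with $u$ by $o(1)$ in total variation. The phase factor can be dropped because $\mu$ is rotation invariant. Replacing $\rho$ by $\bar\rho$ changes any probability by at most $\epsilon$.

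Thus, at the expense of $\epsilon+o(1)$ in probability, we may analyze the scan in the following ideal model. The direction has density $\bar\rho$. The statistic of the true sector follows $\PP_1$, and the other statistics follow $\PP_0$, all independently. A batch of $K$ symbols takes energy $rK\gamma\to\Delta/(QJ)$. Hence, while a chain is running, the elapsed energy is $1+o(1)$ times the average of its $QJ$ clocks.

\emph{Step 2: the performance of the passes.} Let $\tau_{z,i}$ be the test with thresholds $b_{z,i}$, and let $\tau_{z,0}=0$. By Lemma \ref{threshold}, $\tau_{z,i-1}\le\tau_{z,i}$ on every path. So, unless a lock occurs, pass $i$ moves the clock of a sector from $\tau_{z,i-1}$ to $\tau_{z,i}$. Put
\[
E_i=\frac1Q\sum_zc(\tau_{z,i}),\qquad P_i=\frac1Q\sum_z\rho_z\,q(\tau_{z,i}),
\]
so that $0=E_0\le E_1\le\dots\le E_I$ and $P_0=1$. Since $v$ is $1$-Lipschitz in $w$, (\ref{near}) gives
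\begin{equation}
\label{vertex}
P_i+\lambda_iE_i\le G(\lambda_i)+2\epsilon,\qquad 1\le i\le I .
\end{equation}
We also have $P_{i-1}+\lambda_iE_{i-1}\le G(\lambda_i)+3\epsilon$. For $i\ge2$ this follows from (\ref{vertex}) and the spacing of the prices, and for $i=1$ from $G(\lambda_1)\ge1-\epsilon$.

If $E<E_I$, choose $i$ and $\theta\in[0,1]$ with $E=(1-\theta)E_{i-1}+\theta E_i$. Averaging the two inequalities gives
\begin{equation}
\label{edge}
\hat P:=(1-\theta)P_{i-1}+\theta P_i\le G(\lambda_i)-\lambda_iE+3\epsilon\le\Psi(E)+3\epsilon .
\end{equation}
If $E\ge E_I$, take $i=I$ and $\theta=1$. Then $\hat P=P_I\le3\epsilon$ by (\ref{vertex}).

\emph{Step 3: the empty sectors.} Draw an independent $\PP_0$-path for every sector, including an unused one for the true sector. Let $\Omega$ be the event that these paths have two properties. First, $\tau_{z,I}<H$ for every sector. Second, for every chain, every pass $i'$ and every $0\le k\le J$, the average of the chain's clocks after $k$ cycles of pass $i'$ is at most
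\[
(1-k/J)E_{i'-1}+(k/J)E_{i'}+\epsilon .
\]
The tests have finite cost and do not depend on $J$. Hence $J\,\PP_0\{\tau_{z,I}\ge\epsilon QJ\}\to0$ as $J\to\infty$, and the first property holds with probability tending to one. So does the second, because the partial sums $S_k$ of i.i.d.\ integrable variables satisfy $\max_{k\le J}|S_k-\EE S_k|/J\to0$ almost surely. Choose $J$ so large that $\Pr(\Omega^c)+1/J\le\epsilon$, that $\Delta\le H$, and that Lemma \ref{refine} applies. This choice does not depend on $E$.

\emph{Step 4: the true sector.} The true sector lies in zone $z$ with probability $\rho_z/Q$, and its cycle number $k$ is uniform on $\{1,\dots,J\}$. Call it \emph{caught} if its path has $\tau_{z,i-1}=\infty$, or if $\tau_{z,i}=\infty$ and $k\le\theta J$. The probability that it is not caught is at most $\hat P+1/J$.

On $\Omega$, no empty sector is ever locked. If the true sector is also caught, it is locked by the end of cycle $\lfloor\theta J\rfloor$ of pass $i$. At the time of the lock, the average clock of its chain is at most $E+\epsilon+(H+\Delta)/(QJ)\le E+3\epsilon$. Returning to the actual model by Step 1, we obtain
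\[
\limsup\Pr\{\text{the true sector is not locked within energy }E+4\epsilon\}\le\hat P+2\epsilon .
\]
Together with Step 2 and Lemma \ref{refine}, this proves the bound on $\mathcal{E}$. Taking $E\ge E_I$ and adding the error probability of Lemma \ref{refine} proves the bound on $\pmiss$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{converse} with $C=\sqrt L$ and Lemma \ref{basic} give $\liminf\pmiss^*\ge\Psi(E)$ in (a). If a self-stopping algorithm is cut off after $\lfloor E/(r\gamma)\rfloor$ symbols, its misalignment probability becomes at most $\pmiss+\Pr\{\mathcal{E}>E\}$. This proves the first claim of (c), and the second follows by Fatou's lemma.

Next, apply Proposition \ref{achieve} with $\epsilon=1/m$ at the finitely many energies $1/m,2/m,\dots,m$, and let $m\to\infty$ sufficiently slowly with $L$. Since $\Psi$ is continuous, the resulting algorithms have $\pmiss\to0$ and $\limsup\Pr\{\mathcal{E}>E\}\le\Psi(E)$ for every $E>0$. By (c), the limit exists and equals $\Psi(E)$. Cutting these algorithms off after $N$ symbols completes the proof of (a).

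Finally, bounded convergence gives $\EE\min\{\mathcal{E},A\}\to\int_0^A\Psi$ for each fixed $A$. Cut the algorithms off at an energy $A_L$ that tends to infinity sufficiently slowly. Then the mean energy tends to $\int_0^\infty\Psi$, and the limiting tail probabilities are unchanged. We still have $\pmiss\to0$, because $\Psi(\infty)=0$. This proves (b).
\end{proof}

We now compare Algorithm 1 with earlier methods. By Theorem \ref{main}, any target accuracy can be met with a training energy that does not grow with the array. The following proposition shows that exhaustive search, the two-stage search of \cite{li} and the algorithm of \cite{tang} lack this property. It does not contradict their published decay rates, which are computed for fixed $L$ and growing energy.

\begin{proposition}
\label{compare}
Let $L\to\infty$ with $rN\gamma\le E$. Then $\pmiss\to1$ for any algorithm that works in a bounded number of stages and chooses all combiners of a stage at its start. The same holds for the successive rejects algorithm of \cite{tang}, for which $r=1$ and $N>L$.
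\end{proposition}
\begin{proof}
Use the simulation (\ref{sim}), with $u\sim\rho$ included in the auxiliary randomness. Under $\PP_0$, the run of the algorithm is independent of $u$. Let $\omega(\delta)$ be the largest probability that $\rho$ gives to a set of measure at most $\delta$, so that $\omega(0+)=0$.

Let $T_s$ be the clock at the end of stage $s$, with $T_0=0$. The event $\{T_s\le T,\ T_{s+1}>T'\}$ belongs to $\mathcal{F}_T$. By (\ref{parseval}) and Markov's inequality, its $\PP_0$-probability is at most $\omega(E/T')$. By (\ref{ac}) and induction on $s$, the final clock $t_N$ is bounded in $\PP_1$-probability, uniformly in $L$. The event $\{t_N\le T,\ \hat l=\lopt(u)\}$ belongs to $\mathcal{F}_T$ and has $\PP_0$-probability at most $\omega(1/L)$. Applying (\ref{ac}) once more proves the first claim.

In successive rejects, when $i$ beams remain and one is about to be discarded, each has received $\lceil(N-L)/(i\ell)\rceil$ symbols, where $\ell=\frac12+\sum_{k=2}^L\frac1k$. The first phase gives every beam the same number of symbols, at least one. Since $\sum_l|\fv_l\av(u)|^2=L$, it ends at a clock time at most $E$. From then until $m=\lceil L/\ln L\rceil$ beams remain, the algorithm uses at most $(N/\ell)(1+\ln(L/m))=o(N)$ symbols. Consider the event that, at this point, the clock exceeds $E+1$ or $\lopt(u)$ is among the survivors. It belongs to $\mathcal{F}_{E+1}$, and its $\PP_0$-probability is at most $\omega(o(1))+\omega(m/L)\to0$. By (\ref{ac}), its $\PP_1$-probability also tends to $0$.
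\end{proof}

\section{Analytical Examples}
In this section, we evaluate $\Phi$ for two standard channels. By Theorem \ref{main} and Lemma \ref{basic}, $\Phi$ is the limiting minimum when $u$ is uniform, and is an upper bound on it for every other density. The first channel has a fixed path gain of unknown phase, as in \cite{tang}. The second has Rayleigh block fading.

\begin{proposition}
\label{examples}
(a) If $|\alpha|=1$, then $e^{-E}\le\Phi(E)\le e^{-E+2\sqrt E}$ for all $E$. As $E\to\infty$,
\begin{equation}
\label{sharp}
\Phi(E)=(\kappa+o(1))\,E^{-1/4}e^{-E+\sqrt{\pi E}},\qquad \kappa=\frac{e^{1-\pi/2+C_0/4}}{2\sqrt\pi}\approx0.184,
\end{equation}
where $C_0$ is Euler's constant.

(b) If $\alpha\sim\CN(0,1)$, then $1/(1+E)\le\Phi(E)\le3.5/(1+E)$ for all $E$.
\end{proposition}
\begin{proof}
All probabilities and expectations are under $\PP_0$. We use (\ref{cq}) and the identity $\EE|X_\tau|^2=c(\tau)$, which holds for every test.

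(a) Here $\Lambda_t=e^{\psi(X_t)-t}$ with $\psi(x)=\ln I_0(2|x|)$, where $I_\nu$ is the modified Bessel function. The function $\psi$ is convex, has bounded gradient and satisfies $0\le\psi(x)\le2|x|$. If a test has $q(\tau)=e^{-a}$, Jensen's inequality gives
\begin{equation}
\label{jensen}
c(\tau)=\EE[-\ln\Lambda_\tau]+\EE\psi(X_\tau)\ge a+\EE\psi(X_\tau).
\end{equation}
In particular, $\Phi(E)\ge e^{-E}$. For $a>0$, let $\tau_a=\inf\{t:\Lambda_t\le e^{-a}\}$, so that $\tau_a\ge a$. For $t\le\tau_a$ we have $t\le a+2|X_t|$. Taking expectations at $\min\{t,\tau_a\}$ and letting $t\to\infty$ shows that $c(\tau_a)$ is finite and at most $a+2\sqrt{c(\tau_a)}$. Also $q(\tau_a)=e^{-a}$. The choice $a=E-2\sqrt E$ gives the upper bound, which is trivial for $E\le4$.

To prove (\ref{sharp}), we first show that, as $a\to\infty$,
\begin{equation}
\label{beta}
c(\tau_a)-a=\EE\psi(X_{\tau_a})=\beta(a)+o(1),\qquad \beta(a)=\sqrt{\pi a}-\tfrac14\ln a+1+\tfrac14C_0-\tfrac12\ln4\pi .
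\end{equation}
The difference between $\psi(x)$ and $2|x|-\frac12\ln(4\pi|x|)$ vanishes at infinity and has only a logarithmic singularity at $0$. The variable $\xi=|X_a|^2/a$ is standard exponential, with $\EE\sqrt\xi=\sqrt\pi/2$ and $\EE\ln\xi=-C_0$. Therefore $\EE\psi(X_a)=\beta(a)-1+o(1)$. By Dynkin's formula, $\EE\psi(X_{\tau_a})=\EE\psi(X_a)+\EE Y$, where
\[
Y=\int_a^{\tau_a}g(X_t)\,dt,\qquad g(x)=\tfrac14\nabla^2\psi(x)=1-\frac{I_1(2|x|)^2}{I_0(2|x|)^2}\sim\frac1{2|x|}\quad(|x|\to\infty).
\]
Outside an event of probability $O(a^{-0.2})$, we have $a^{0.4}\le|X_a|\le a^{0.6}$ and $|X_t-X_a|\le a^{0.35}$ for all $t\in[a,a+3a^{0.6}]$. In that case $\tau_a$ lies in this interval, and $\tau_a-a=\psi(X_{\tau_a})\sim2|X_a|$. Hence $Y=1+o(1)$ uniformly. In all cases, $2|X_t|\ge t-a$ before $\tau_a$, so $0\le Y\le O(\ln(1+\tau_a))$. Since $c(\tau_a)=O(a)$, this gives $\EE Y^2=O(a^{0.1})$. By the Cauchy--Schwarz inequality, the exceptional event contributes $o(1)$ to $\EE Y$. Thus $\EE Y\to1$, which proves (\ref{beta}).

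Next, we show that no test does noticeably better. Let $q(\tau)=e^{-a}$ with $a$ large, and put $\sigma=\tau_{a'}$ with $a'=a-2\ln a$. If $\tau<\sigma$, then $\Lambda_\tau>e^{-a'}$, so $\Pr\{\tau<\sigma\}\le a^{-2}$ by Markov's inequality. The process $X$ stopped at $\tau$ is an $L^2$-bounded martingale, and $\psi$ is convex and nonnegative. Hence
\[
\EE\psi(X_\tau)\ge\EE\psi(X_{\min\{\tau,\sigma\}})\ge\EE\psi(X_\sigma)-\frac{2\sqrt{c(\sigma)}}{a}=\beta(a)+o(1).
\]
By (\ref{jensen}), $c(\tau)\ge a+\beta(a)-o(1)$, uniformly over such tests. Together with (\ref{beta}), this shows that $a=-\ln\Phi(E)$ satisfies $a+\beta(a)=E+o(1)$. It follows that $\sqrt{\pi a}=\sqrt{\pi E}-\pi/2+o(1)$. Substituting this into $\Phi(E)=e^{-E+\beta(a)+o(1)}$ gives (\ref{sharp}).

(b) Write $s=1+t$. Then $\Lambda_t=s^{-1}e^{|X_t|^2/s}\ge1/s$, and Jensen's inequality gives the lower bound. For $0<p<1$, let $\tau$ be the first time at which $\Lambda_t\le p$, that is, $|X_t|^2\le s\ln(ps)$. This convex boundary lies above its tangent at $s_0=2/p$. So $\tau$ is at most the first time $t\ge s_0-1$ at which
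\[
U_t=|X_t|^2-s_0\ln2-(1+\ln2)(s-s_0)\le0 .
\]
The process $U_t+t\ln2$ is a martingale. Since $|X_{s_0-1}|^2$ is exponential with mean less than $s_0$, we have $\EE\max\{U_{s_0-1},0\}\le s_0/2=1/p$. Optional stopping gives $1+c(\tau)\le(2+1/\ln2)/p<3.5/p$. As $q(\tau)=p$, the upper bound follows by taking $p=3.5/(1+E)$ when this is less than one.
\end{proof}

Without fading, the leading exponent in (\ref{sharp}) agrees with the large-codebook decay rate of \cite{li}. Formula (\ref{sharp}) shows that every algorithm also pays a factor of order $E^{-1/4}e^{\sqrt{\pi E}}$, which a decay rate does not reveal. Since $\Phi$ is integrable in this case, the minimum mean number of symbols for $\pmiss\to0$ and uniform $u$ is asymptotic to $(r\gamma)^{-1}\int_0^\infty\Phi(E)\,dE$, which does not involve $L$. Under Rayleigh fading, the integral diverges. For uniform $u$, no algorithm can then make $\pmiss$ vanish with bounded mean energy.

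\section{Conclusions}
In this paper, we have determined the minimum misalignment probability of adaptive beam training for large arrays at low per-antenna SNR. It is given by a sequential testing problem for one direction, and it depends on the number of symbols, the number of RF chains and the SNR only through their product. Threshold rejection with constant-modulus beams attains it at all budgets, and also minimizes the mean training time. Thus amplitude control and joint processing across directions give no further gain in this limit, while a bounded number of adaptive stages is not enough. The lower bound holds for every array size, but we have not proved a rate of convergence for the algorithm. That rate, and the corresponding limit for channels with several paths, remain open.

\end{document}
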